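\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathcal{R}}
\newcommand{\fsram}{\textsc{fs-ram}}
\newcommand{\uwram}{\textsc{uw-ram}}
\newcommand{\ram}{\textsc{ram}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Succinct Simulation of Overlapping Memory in the Ultra-Wide Word Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The Ultra-Wide Word model adds to the $w$-bit word-\ram\ a wide word of $w$
blocks that access memory in parallel. Farzan, L\'opez-Ortiz, Nicholson and
Salinger showed that it simulates, in constant time per access, any memory of
$r$ overlapping registers of $b\le w$ bits with $B$ distinct bits in all. Their
simulation takes $(rb+B)w$ bits. We reduce this to $O(S)+w^{O(1)}$ bits, where
$S=B+(rb-B)\log B$, with the same instructions and the same deterministic
worst-case time. If $w=B^{o(1)}$ the space is $(1+o(1))S$, which is optimal up
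to lower-order terms for a simulator that accepts all layouts. If the layout is
computable in constant time and $rb\le B^{2-\varepsilon}$, then
$B+O(B/w)+w^{O(1)}$ bits suffice besides the space of that computation. With
$k\le w$ blocks an access takes $O(\lceil b/k\rceil)$ time, and for
$b\le(w/\log w)^2$ some layout requires this time regardless of space. Finally,
we consider deterministic prefix sums of $N$ full words, with word size and
update time polylogarithmic in $N$. Without multiplication of wide words a query
takes $\Omega(\log\log N)$ time, which matches the known upper bound, and
overlapping $w$-bit registers are exponentially slower.
\end{abstract}

\section{Introduction}

Instructions that fetch or store many unrelated words at once are now common in
processors. The Ultra-Wide word-\ram\ (\uwram) of Farzan, L\'opez-Ortiz,
Nicholson and Salinger~\cite{FLNS} is a model of such machines. A sequential
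program has, besides its $w$-bit registers, a few wide words of $w^2$ bits, and
it can move $w$ arbitrary memory words into or out of a wide word in one step.

The basic general result on the power of this model concerns the \fsram\ of
Fredman and Saks~\cite{FS}, also called \textsc{rambo}. In that machine a bit
may belong to several registers, according to a fixed \emph{layout}. Suitable
layouts give constant time priority queues~\cite{BCFKM} and prefix sums of small
numbers~\cite{BKMN}. Farzan et al.~\cite[Theorem~1]{FLNS} proved that the
\uwram\ simulates every layout of $r$ registers of $b\le w$ bits, with $B$
distinct bits, in constant time per access and $rb+B$ words. They spend a word
on each entry of a table describing the layout, and a word on each stored bit.
The latter is deliberate: writes are exclusive, so two blocks cannot update bits
of the same word in one step.

Later work avoided this cost by treating problems one at a time. Bille, G{\o}rtz
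and Skjoldjensen~\cite{BGSk} maintain prefix sums of $N$ words in place in
$O(\log\log N)$ time, or in constant time if wide words can be multiplied.
Bille, G{\o}rtz and Stordalen~\cite{BGSt} support predecessor search in linear
space, with constant query time and constant amortized expected update time,
using blockwise multiplication. Dynamic range minima take $O(\log\log\log N)$
time~\cite{BGPS}. The first of these papers closes by asking how exactly the two
models are related and whether stronger simulations exist. To our knowledge the
general theorem has not been improved. In this paper we improve it and prove
matching lower bounds.

\subsubsection{Summary of Results}
We work with the restricted instruction set and the exclusive writes
of~\cite{FLNS}, and allow the wide word to have any number $k\le w$ of blocks.
Put
\[
  D=rb-B,\qquad S=B+D\log B .
\]
Thus $D$ measures the overlap, and $D=0$ for an ordinary memory.

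\begin{itemize}
\item Every layout can be simulated deterministically in $O(\lceil b/k\rceil)$
worst-case time per access and $O(S)+w^{O(1)}$ bits. For $w=B^{o(1)}$ the space
is $(1+o(1))S$ (Theorem~\ref{thm:main}). A single program for all layouts needs
$S-O(D+b\log B)$ bits (Theorem~\ref{thm:space}). Apart from the additive term,
the gain over~\cite{FLNS} is a factor $\Omega(w/\log B)$, and it is $\Theta(w)$
when $D=O(B/\log B)$. When $w=O(\log B)$ and $D=\Omega(rb)$, no more than a
constant factor can be gained for arbitrary layouts.

\item If the bit numbers of a register can be computed in constant time per $k$
bits, and $rb\le B^{2-\varepsilon}$ for a fixed $\varepsilon>0$, then
$B+O(B/w)+w^{O(1)}$ bits suffice besides the space of that computation
(Theorem~\ref{thm:computed}). This covers both layouts used in~\cite{FLNS}. For
the Yggdrasil layout on a universe of size $M$ it replaces $\Theta(wM\log M)$
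bits by $M+O(M/w)+w^{O(1)}$.

\item For $b\le(w/\log w)^2$, some layout requires time
$\Omega(\lceil b/k\rceil)$ per access, even from a zero-error randomized
simulator that is tailored to it and has no space restriction
(Corollary~\ref{cor:time}). Hence a constant time simulation of all layouts
with $w$-bit registers needs wide words of $\Omega(w^2)$ bits. By comparison,
$w^{1+\varepsilon}$ bits are enough for predecessor search~\cite{BGSt}.

\item For prefix sums of $N$ full words, with word size and update time
polylogarithmic in $N$, deterministic queries take $\Omega(\log\log N)$ time on
the restricted \uwram. The bound of~\cite{BGSk} is therefore optimal. On an
\fsram\ with any layout of $w$-bit registers they take
$\Omega(\log N/(\log\log N)^2)$ time (Theorem~\ref{thm:sums}).
\end{itemize}

Section~\ref{sec:model} fixes the models and discusses the origin of our tools.
Section~\ref{sec:sim} gives the simulation and its applications.
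Sections~\ref{sec:time} and~\ref{sec:sums} contain the time lower bounds, and
Section~\ref{sec:concl} lists open questions.

\section{The Ultra-Wide Word-RAM and FS-RAM Models}\label{sec:model}

Logarithms are binary. As usual, $w$ is assumed large enough for a word to
address the memory in use. Space bounds include all tables and constants.

\subsection{Ultra-Wide RAM}

A \emph{$k$-block} \uwram, $1\le k\le w$, has a memory of $w$-bit words and a
constant number of regular and wide registers. A wide word $W$ consists of
$w$-bit blocks $W_0,\ldots,W_{k-1}$. The standard machine has $k=w$; the
parameter $k$ is suggested in~\cite{FLNS}. The \emph{restricted} instruction set
has addition, subtraction, boolean operations, comparisons and shifts, on
regular and on wide words. The length of a shift is a regular word. There are
two more instructions: \emph{compress} collects the lowest bit of every block in
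block~0, and \emph{spread} reverses this.

\subsubsection{Memory Access Operations}
A block access moves one word between memory and a block. A word access moves
$k$ consecutive words. A content access moves $k$ words whose addresses,
relative to a base, are the blocks of a wide word. The addresses of a read may
coincide, but those of a write must be distinct.

\subsubsection{UW-RAM Subroutines}
We use the following constant time subroutines, described in the appendix. We
can add, subtract, compare and select blockwise, copy a word to all blocks, look
up all blocks in a table, and restrict a content access to the blocks named by a
mask. For a parameter $P$, tables of $O(P/w+w^4)$ bits let us multiply and divide
single integers of $O(\log(Pw))$ bits. Given these tables, we also have packed
arrays.

\begin{lemma}\label{lem:array}
An array of $K=O(P)$ entries of $f\le w$ bits can be stored in $Kf+O(w^2)$ bits
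so that any $k$ or fewer consecutive entries can be loaded into consecutive
blocks in constant time.
\end{lemma}

\subsection{FS-RAM}

A layout $\R$ assigns one of $B$ bits to each of the $b$ positions of each of
$r$ registers. Every bit is used, and the bits of one register are distinct. An
\emph{access} reads or overwrites all bits of one register. As in~\cite{FLNS},
a simulation replaces the accesses, executes the other instructions of an
algorithm unchanged, and may prepare its tables beforehand.\footnote{Registers
shorter than $b\le w$ are allowed in~\cite{FLNS}. They can be padded with dummy
bits, one for each of the $b$ positions, which always hold zero. This raises $S$
by at most $D+w$, which is within the error terms of Theorem~\ref{thm:main}.}

\subsection{Relation to Other Work}

Rotating the rows of a matrix to avoid memory conflicts goes back to Budnik and
Kuck~\cite{BK}. Random placements were used for this purpose by Mehlhorn and
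Vishkin~\cite{MV}, and random rotations by Nakano, Matsumae and Ito~\cite{NMI}.
We apply the idea to the bits of a word, and obtain a worst-case bound by
recording the few remaining conflicts in a shallow trie, as in Tarjan and
Yao~\cite{TY}.

Section~\ref{sec:time} uses the epochs of Fredman and Saks~\cite{FS} together
with cell sampling~\cite{PTW}, a combination due to Larsen~\cite{Larsen}. Its
closest precedent is the work of Ko~\cite{Ko1,Ko2} on P\u{a}tra\c{s}cu's
multiphase problem~\cite{Pat}, which gives $\Omega((\log n/\log\log n)^2)$ bounds
for Boolean queries. From it we take the idea of checking the probes of a query
against a record of written cells that is shared by all queries. A tight bound
for a Boolean problem has since been proved by that method~\cite{Tight}. Reading
a register is a multiphase query on a set of size $b$, so bounds for Boolean
queries on small sets transfer to it, and we claim no priority over this line of
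work for Theorem~\ref{thm:probe} as a cell-probe statement. We give a direct
proof of the form we need, which holds for each $b$ and for simulators that
depend on the layout. Section~\ref{sec:sums} combines epochs with a dependency
argument in the spirit of Cook, Dwork and Reischuk~\cite{CDR}.

\section{Simulation of FS-RAM}\label{sec:sim}

We cut each register into $\lceil b/k\rceil$ \emph{pieces} of at most $k$
consecutive positions and access each piece in constant time. Every bit receives
a distinct integer \emph{name}. An access first places the names of the bits of
a piece in the blocks of a wide word, and then reads or writes those bits. We
begin with the second step.

\subsection{Storing the Contents}

Fix $0<\varepsilon\le1$. Suppose that the names lie in $[0,U)$, with $U<2^w$,
and that the pieces have distinct \emph{keys} in $[0,2U^{2-\varepsilon})$. If
$U<w^4$ we keep one word per name, as in~\cite{FLNS}: a read is a content access
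followed by compress, and a write is spread followed by a content access. Assume
now that $U\ge w^4$.

Let $C=\lceil U/w\rceil$, and write a name as $a=\rho C+\kappa$ with
$0\le\kappa<C$. We call $\rho<w$ the \emph{row} of $a$. Given shifts
$s_0,\ldots,s_{w-1}\in[0,C)$, we store the bit named $a$ in
\[
  \text{bit $\rho$ of word } (\kappa+s_\rho)\bmod C
\]
of an array of $C$ words. This map is injective.

All blocks can evaluate it at once without division. Let $2^h\le C<2^{h+1}$. A
table with $O(w)$ entries, indexed by $z=\lfloor a/2^h\rfloor$, gives
$\rho_0=\lfloor z2^h/C\rfloor$. Since $0\le a-z2^h<C$, the row is $\rho_0$ or
$\rho_0+1$, and comparing $a-\rho_0C$ with $C$ decides which. Three tables with
$w$ entries give $\rho C$, $s_\rho$ and $2^\rho$ for every row $\rho$. The
reduction modulo $C$ is one conditional subtraction.

Choose the shifts independently and uniformly. Two names in the same row never
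share a word, and names in different rows go to independent uniform words. Hence
$c$ given names all go to one word with probability at most
$C^{1-c}\le(w/U)^{c-1}$. A piece has at most $w$ bits, so the expected number of
pieces with six bits in one word is at most
\[
  2U^2\binom{w}{6}\Bigl(\frac wU\Bigr)^5\le\frac{w^{11}}{360\,U^3}\le\frac1{360}.
\]
Call a piece \emph{crowded} if two of its bits share a word. The expected number
of crowded pieces is at most
$2U^{2-\varepsilon}\binom w2 w/U\le w^3U^{1-\varepsilon}$. By Markov's
inequality, with probability at least $1/2-1/360$ no piece has more than five
bits in one word and at most $2w^3U^{1-\varepsilon}$ pieces are crowded. We fix
such shifts. Finding them takes an expected constant number of passes over the
layout, and no randomness is used afterwards.

The positions of a crowded piece split into five classes, none containing two
bits of the same word. We describe the classes by five one-word masks. These are
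stored in a trie over the keys of the crowded pieces, whose nodes are arrays of
$2^{\lceil(\varepsilon/2)\log U\rceil}$ pointers. The trie has depth
$O(1/\varepsilon)$ and is searched with shifts and masks.

To read a piece, we fetch the words holding its bits, isolate bit $\rho$ in each
block, compare with zero, and compress. To write a piece we proceed as follows.
\begin{enumerate}
\item Search the trie for the key. If it is absent, use a single class
containing the whole piece.
\item Spread the new value, so that each block holds its new bit.
\item For each class in turn, let its blocks fetch their words, set or clear bit
$\rho$, and write the words back.
\end{enumerate}
Within a class the addresses are distinct, so the writes are exclusive. Each
class fetches its words afresh, so it preserves the changes of earlier classes.

\begin{lemma}\label{lem:contents}
Fix $0<\varepsilon\le1$. If the bits have distinct names in $[0,U)$ and the
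pieces have distinct keys in $[0,2U^{2-\varepsilon})$, the contents can be kept
in $U+O(U/w)+w^{O(1)}$ bits so that a piece, given its key and its names, is
read or written in constant worst-case time. The constants depend on
$\varepsilon$.
\end{lemma}

\begin{proof}
Only the space remains to be checked. The array takes less than $U+w$ bits, and
the small tables take $O(w^2)$. The trie has $O(w^3U^{1-\varepsilon})$ nodes and
takes $O(w^4U^{1-\varepsilon/2})$ bits. This is $O(U/w)$ if
$U^{\varepsilon/2}\ge w^5$, and $w^{O(1/\varepsilon)}$ otherwise. \qed
\end{proof}

\subsection{Storing the Layout}

Let $P=rb=B+D$, and give position $j$ of register $t$ the number $tb+j$. The key
of a piece is the number of its first position. We store the arithmetic tables
for $P$ and use one of two representations.

\paragraph{Large overlap: $P\ge Bw$.}
The names are $0,\ldots,B-1$. We list the names at all $P$ positions in a packed
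array with entries of $\lceil\log B\rceil$ bits, and Lemma~\ref{lem:array}
delivers the names of a piece. Here we can afford one word per bit for the
contents.

\paragraph{Small overlap: $P<Bw$.}
We name each bit by the first position at which it occurs. The other $D$
positions are called \emph{repeats}, and only their names must be stored. Two
packed arrays list, for the repeats in increasing order, the name
($\lceil\log P\rceil$ bits) and the index of the position within its piece
($\lceil\log w\rceil$ bits).

To find the repeats of a piece we use a result of Raman, Raman and
Rao~\cite{RRR}. A $D$-element subset of $[0,P)$ can be stored in
$\log\binom PD+O(P\log\log P/\log P)$ bits so that the number of its elements
below a given integer is found in constant time, on a word-\ram\ with
$\Theta(\log P)$-bit words and the usual arithmetic. We keep the memory of this
structure in a packed array and perform its multiplications and divisions with
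our tables.

For a piece starting at position $p$, two such queries locate its repeats in the
two arrays. There are at most $k$ of them, and we load their names and indices
into two wide words. We write $p,p+1,\ldots,p+k-1$ to $k$ scratch words, and then
overwrite the words at the indices of the repeats with their names by one content
access. The indices are distinct. Reading the scratch words back gives the names
of the piece. The contents are stored by Lemma~\ref{lem:contents} with $U=P$ and
$\varepsilon=1$.

\begin{theorem}\label{thm:main}
Let $\R$ be a layout of $r$ registers of $b$ bits with $B\ge2$ distinct bits,
where $rb+B\le2^w$. Let $S=B+(rb-B)\log B$ and
$\lambda=\min\{1,\log w/\log B\}$. For every $k\le w$, the restricted $k$-block
\uwram\ supports accesses to $\R$ deterministically in $O(\lceil b/k\rceil)$
worst-case time using
\[
  (1+O(\lambda))\,S+w^{O(1)}\ \text{bits}.
\]
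In particular, if $b\le w=k$, an \fsram\ algorithm that uses $\R$ and takes time
$T$ runs in time $O(T)$ with this much additional space.
\end{theorem}

\begin{proof}
In both representations a piece takes constant time. If $P\ge Bw$, then
$P\le2D$ and $B\log B\le Bw\le P$. The space is
\[
  P\lceil\log B\rceil+Bw+O(P/w+w^4)=D\log B+O(D)+O(w^4),
\]
and $D\le\lambda S$ because $\lambda\ge1/\log B$.

Let $P<Bw$. If $B<w$, everything takes $w^{O(1)}$ bits, so assume $B\ge w$ and
hence $\lambda=\log w/\log B$. The contents and the arithmetic tables take
$B+D+O(P/w)+w^{O(1)}$ bits. The two arrays take $D\log B+O(D\log w+w^2)$ bits.
From $\binom PDw^{-D}\le(1+1/w)^P$ we get $\log\binom PD\le D\log w+O(P/w)$.
Finally, both $1/w$ and $\log\log P/\log P$ are at most $\lambda$. The total is
\[
  B+D\log B+O(D\log w+\lambda P)+w^{O(1)} .
\]
Since $D\log w=\lambda D\log B\le\lambda S$ and $P\le S$, the bound follows. \qed
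\end{proof}

A counting argument shows that the leading term cannot be lowered.

\begin{theorem}\label{thm:space}
Let $b\le B\le rb$ and $B\ge3$. A single program that correctly simulates every
layout with parameters $r,b,B$ uses at least $S-O(D+b\log B)$ bits for some
layout and contents, whatever its running time.
\end{theorem}

\begin{proof}
Let $q=\lceil B/b\rceil\le r$. For $t<q$, put bit $(tb+j)\bmod B$ at position $j$
of register $t$. These registers cover all bits. Fill each remaining register
with any sequence of $b$ distinct bits. The number of choices for one register
is $B(B-1)\cdots(B-b+1)\ge(B!)^{b/B}\ge(B/e)^b$.

Distinct pairs of such a layout and a value of the $B$ bits need distinct machine
states. If the values differ, reading the first $q$ registers tells the pairs
apart. If the layouts differ at some position, we write the first $q$ registers
so that only the bit placed there by the first layout is set, and then read that
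position. As $(r-q)b\ge D-b$, the logarithm of the number of states is at least
$B+(D-b)\log(B/e)$. \qed
\end{proof}

Thus for $b\le w=B^{o(1)}$ the optimal space is $(1\pm o(1))S$, and the standard
machine attains it with constant time accesses.

\subsection{Computed Layouts}

A layout with a short description need not be stored at all. We can give the
piece that starts at position $j$ of register $t$ the key
$t2^{\lceil\log b\rceil}+j<2rb$ and apply Lemma~\ref{lem:contents} directly. This
proves the following.

\begin{theorem}\label{thm:computed}
Fix $0<\varepsilon\le1$. Suppose that the bits of a layout have distinct names in
$[0,U)$, where $U<2^w$ and $rb\le U^{2-\varepsilon}$, and that the restricted
$k$-block \uwram\ can compute the names of any piece in constant time using $s$
bits of space. Then it supports accesses deterministically in
$O(\lceil b/k\rceil)$ worst-case time using $U+O(U/w)+s+w^{O(1)}$ bits.
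\end{theorem}

\subsection{Priority Queues and Prefix Sums of Small Numbers}

Let $k=w$. For a universe whose size $M$ is a power of two, the priority queue of
Brodnik et al.~\cite{BCFKM} takes constant time per operation with $2M+O(w)$
ordinary bits and the \emph{Yggdrasil} layout. The bits of this layout are the
nodes of a complete binary tree with $M/2$ leaves, and position $j$ of register
$t$ holds the ancestor of leaf $t$ at height $j$. We name this node by its
in-order number
\[
  \bigl(2\lfloor t/2^j\rfloor+1\bigr)2^j<M .
\]
To compute all these names, copy $2t$ to every block and, in block $j$, clear the
lowest $j+1$ bits and set bit $j$. This needs two constant wide words.
Theorem~\ref{thm:computed} applies with $U=M$ and $\varepsilon=1/2$.

\begin{corollary}
The priority queue of~\cite{BCFKM} runs on the \uwram\ in constant worst-case
time per operation and $3M+O(M/w)+w^{O(1)}$ bits.
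\end{corollary}

The leading term is the space of the structure on dedicated hardware, whereas
the simulation in~\cite{FLNS} takes $\Theta(wM\log M)$ bits. For sparse sets the
randomized structure of~\cite{BGSt} remains smaller.

The prefix sums structure of~\cite{BKMN} handles $N$ values from a universe of
size $M$, where $m=\lceil\log M\rceil$ and $m\log N\le w$. We take $N$ to be a
power of two. For a parameter $\iota$, it uses $O(\iota+1)$ time,
$O(mM^{(\log N)/2^\iota})$ ordinary bits, and a Yggdrasil tree with $N-1$ nodes
of $m$ bits each. We name bit $c$ of the node with in-order number $v$ by $cN+v$.
Both $c$ and the height of the node depend only on the block, so the names are
computed as before. Now $U=Nm$.

\begin{corollary}
If $m\log N\le w$, the prefix sums structure of~\cite{BKMN} runs on the \uwram\
in $O(\iota+1)$ time per operation and
$Nm+O(Nm/w+mM^{(\log N)/2^\iota})+w^{O(1)}$ bits.
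\end{corollary}

Here $Nm$ replaces the term $O(Nmw\log N)$ of~\cite{FLNS}.

\section{The Time of a Simulation}\label{sec:time}

We now show that a simulation may have to touch $\Omega(b)$ words to deliver $b$
bits. A \emph{simulator} for a layout is a data structure with $w$-bit cells and
addresses of at most $2w$ bits. Its procedures and its initial memory may depend
arbitrarily on the layout, and only the memory is kept between accesses. Each
access has its own random tape, but answers must always be correct. The
\emph{write cost} and the \emph{read cost} bound the expected number of cells
probed by each write and each read in any fixed sequence of accesses. The read
cost is clearly at least~1.

\begin{theorem}\label{thm:probe}
Let $n$ be sufficiently large, $\log n\le w\le u\le n^{1/20}$, and $b\le u$.
There is a layout with $b$-bit registers and $rb+B\le n^{12}$ for which every
simulator with write cost at most $u$ has read cost
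$\Omega(\min\{b,(\log n/\log u)^2\})$.
\end{theorem}

We choose the layout at random. The plan is to show that, with some advice shared
by all registers, the addresses probed by a read reveal $\Omega(b\log n)$ bits of
information about which bits the register contains. Each probe will reveal only
$O(\log n)$.

We write $H$ for entropy and $I$ for mutual information, and use a form of
Fano's inequality. If $a$ is uniform on a finite set, and a random variable $V$
determines a subset $F$ of density at most $\gamma$, then
\begin{equation}\label{eq:fano}
  I(a;V)\ \ge\ \Pr[a\in F]\,\log(1/\gamma)-1 .
\end{equation}
To see this, bound $H(a\mid V)$ by first revealing whether $a\in F$.

\subsection{A Random Layout}

Let
\[
  \beta=u^5,\qquad \ell=\lfloor\log n/\log\beta\rfloor,\qquad
  L=\min\{b,\ell\},\qquad n_i=n\beta^i\quad(1\le i\le L).
\]
Then $\ell\ge4$ and $n\le n_i\le n^2$. Assign each $s\in\{1,\ldots,b\}$ to an
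\emph{epoch} $i(s)\in\{1,\ldots,L\}$ as evenly as possible, so that no epoch
receives more than $2b/L$ values. The layout has $b$ disjoint arrays of bits,
array $s$ having length $n_{i(s)}$, and $b-1$ dummy bits. Each array bit forms an
\emph{update register} together with the dummy bits. There are also $n^{11}$
\emph{query registers}. Position $s$ of query register $q$ holds a uniformly
random bit $a_{q,s}$ of array $s$, and all these choices are independent. We have
$B\le2un^2$ and $rb+B\le n^{12}$.

Suppose that each such layout has a simulator with write cost at most $u$ and
read cost at most $t_r$, and fix one for each. It suffices to bound $t_r$ from
below. Since $L\ell\ge\min\{b,\ell^2\}$, we may assume that
\begin{equation}\label{eq:small}
  t_r\le\min\{b,\,L\ell/8\},
\end{equation}
and we will deduce that $t_r=\Omega(b)$.

A \emph{run} executes the epochs in the order $L,\ldots,1$. Epoch $i$ goes
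through the bits of its arrays in a fixed order and writes an independent random
value to each, through its update register. It makes at most $un_i$ writes. At
the end, the \emph{label} of a cell is the epoch that wrote it most recently, or
0 if none did. The \emph{record} of a cell consists of its address, final content
and label.

For each query register $q$, consider reading $q$ immediately after the run. The
\emph{transcript} $\tau_q$ is the sequence of records of the cells probed. A
record has $O(w)$ bits, so $H(\tau_q)=O(wt_r)$. Let $Q_{q,i}$ be the set of
addresses with label $i$ in $\tau_q$.

\subsection{Resampling an Epoch}

Fix an epoch $i$. Let $X$ be the vector of values it writes, and let $G$ consist
of the layout, all random tapes, and the values of the other epochs. Given $G$,
the vector $X$ is uniform and determines the run.

For a set $A$ of addresses, let $Y_A(x)$ be the set of records, in the run with
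$X=x$, of the cells with label in $\{1,\ldots,i-1\}$ and of the cells in $A$ with
label $i$. A \emph{random} $A$ contains each address with probability $1/\beta$,
independently of everything else. The expected size of $Y_A=Y_A(X)$ is then at
most $u^2\sum_{i'<i}n_{i'}+u^2n_i/\beta\le3u^2n_i/\beta$. Hence
$H(Y_A)=O(n_i/u^2)$.

For a bit $j$ of epoch $i$, define the class
\[
  K_j(A)=\{x : Y_A(x)=Y_A(X)\text{ and }x_{<j}=X_{<j}\},
\]
where $x_{<j}$ denotes the coordinates that precede $j$. Let $\mu_j(A)$ be the
fraction of $x\in K_j(A)$ with $x_j\ne X_j$. We write $\Pr_A$ and $\E_A$ when $A$
is random and $G,X$ are fixed. Bit $j$ is \emph{exposed} if
$\Pr_A[\mu_j(A)<1/4]>1/4$.

\begin{lemma}\label{lem:exposed}
The expected number of exposed bits of epoch $i$ is $O(n_i/u^2)$.
\end{lemma}

\begin{proof}
Let $H_2$ be the binary entropy function. We have
$H(X_j\mid G,A,Y_A,X_{<j})=\E H_2(\mu_j(A))$, so the chain rule gives
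\[
  \sum_j\E\bigl[1-H_2(\mu_j(A))\bigr]=I(X;Y_A\mid G,A)=O(n_i/u^2).
\]
Since $1-H_2(1/4)>1/6$, it follows that $\sum_j\Pr[\mu_j(A)<1/4]=O(n_i/u^2)$. By
Markov's inequality, $j$ is exposed with probability at most
$4\Pr[\mu_j(A)<1/4]$. \qed
\end{proof}

A \emph{variant for $j$} is obtained by drawing a fresh random $A$, drawing $x$
uniformly from $K_j(A)$, and repeating the run with $x$ in place of $X$ and with
the same $G$. For fixed $G$ and $A$ the classes partition the vectors, so $x$ is
again uniform. A variant therefore has the same distribution as the true run.

For every array bit $j$ we draw $n^6$ variants, independently given the true run.
Bit $j$ is \emph{cleared for $q$} if one of its variants has $x_j\ne X_j$ and the
same transcript for $q$ as the true run. No bit of register $q$ is ever cleared
for $q$, because equal transcripts give equal answers. The next lemma says that
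almost all other unexposed bits are cleared.

\begin{lemma}\label{lem:cleared}
Fix $q$ and $i$. Let $J$ be the number of bits of epoch $i$ that are neither
exposed nor cleared for $q$ if $|Q_{q,i}|\le\ell$, and let $J=0$ otherwise. Then
$\E J=O(wt_r)$.
\end{lemma}

\begin{proof}
Write $\tau=\tau_q$ and $Q=Q_{q,i}$. Let $K'_j(A)$ be the set of $x\in K_j(A)$
with the same transcript as $X$. Let $\pi_j(A)=|K'_j(A)|/|K_j(A)|$, and let
$\nu_j(A)$ be the fraction of $x\in K'_j(A)$ with $x_j\ne X_j$.

We need two facts. First, for fixed $G,X$ with $|Q|\le\ell$, the event
$Q\subseteq A$ has probability $\beta^{-|Q|}\ge1/n$, and conditioned on it $A$ is
distributed as $A\cup Q$ is without conditioning. Thus for every nonnegative
function $f$,
\begin{equation}\label{eq:cond}
  \E_A f(A)\ \ge\ \tfrac1n\,\E_A f(A\cup Q).
\end{equation}
Second, two runs with transcript $\tau$ have the same records at the addresses in
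$Q$. They agree on $Y_{A\cup Q}$ exactly when they agree on $Y_A$. Hence
$K'_j(A\cup Q)=K'_j(A)$ and $\nu_j(A\cup Q)=\nu_j(A)$.

Call $j$ \emph{sensitive} if $\Pr_A[\,|\mu_j(A)-\nu_j(A)|>1/8\,]>1/4$. By
Pinsker's inequality and the chain rule,
\[
  2\sum_j\E\bigl[(\mu_j(A)-\nu_j(A))^2\bigr]
  \le\sum_j I(X_j;\tau\mid G,A,Y_A,X_{<j})\le H(\tau).
\]
The expected number of sensitive bits is therefore $O(wt_r)$.

Call $j$ \emph{rare} if $|Q|\le\ell$ and $\Pr_A[\pi_j(A\cup Q)<n^{-4}]>1/4$. To
count these bits, fix $G$, $A$ and a class $K_j(A)$. Take the memory and the
labels as they were before epoch $i$, and overlay the records in $Y_A$. The
result is the same for the whole class, and it is wrong only at cells with label
$i$ outside $A$. By induction on the probes, every member of the class whose own
set $Q$ lies in $A$ has the transcript that the read produces on this memory. All
such members thus belong to one subclass $K'_j(A)$. They have the same value of
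$\pi_j(A)$, and this value bounds their density in the class. Consequently
\[
  \Pr[\,Q\subseteq A\text{ and }\pi_j(A)<n^{-4}\,]\le n^{-4}.
\]
By~\eqref{eq:cond}, $\Pr[\,|Q|\le\ell\text{ and }\pi_j(A\cup Q)<n^{-4}\,]\le
n^{-3}$. So $j$ is rare with probability at most $4n^{-3}$. The epoch has at most
$un^2$ bits, and the expected number of rare ones is $O(1)$.

Now fix $G,X$ with $|Q|\le\ell$, and let $j$ be neither exposed, sensitive nor
rare. With probability at least $1/4$ over $A$ we have both $\nu_j(A)\ge1/8$ and
$\pi_j(A\cup Q)\ge n^{-4}$. By the two facts, a single variant clears $j$ with
probability
\[
  \E_A[\pi_j(A)\nu_j(A)]\ \ge\ \tfrac1n\,\E_A[\pi_j(A\cup Q)\nu_j(A)]
  \ \ge\ n^{-5}/32 .
\]
All $n^6$ variants fail with probability at most $e^{-n/32}$. These bits add
$O(1)$ to $\E J$. \qed
\end{proof}

\subsection{Recovering a Register from Its Probes}

\begin{proof}[of Theorem~\ref{thm:probe}]
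Let the advice $Z$ consist of the set of exposed bits and of two items for each
variant of each bit $j$: whether $x_j\ne X_j$, and the list of addresses whose
records differ between the variant and the true run. Note that $Z$ does not
depend on a choice of $q$. A listed address is written in one of the two runs, so
a list has expected length at most $2Bu$. The expected total length of the lists
is at most $2B^2un^6\le8u^3n^{10}$, and $H(Z)=O(u^4n^{10})\le n^{11}$.

The rows $R_q=(a_{q,1},\ldots,a_{q,b})$ are independent, so
$\sum_qI(R_q;Z)\le H(Z)$. Fix a query register $q$ with $I(R_q;Z)\le1$.

Call $Z$ \emph{short} if it lists at most $n^{11}$ addresses. Let $\sigma$ be the
set of listed addresses that the read of $q$ probes if $Z$ is short, and the
empty set otherwise. Then $H(\sigma\mid Z)=O(t_r\log n)$. A variant has the same
transcript as the true run exactly when the true read probes no address in its
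list. Hence, if $Z$ is short, $(Z,\sigma)$ determines which bits are cleared.

Let $F_s$ be the set of bits of array $s$ that are neither exposed nor cleared,
provided that $Z$ is short and that there are at most $\sqrt n$ of them.
Otherwise let $F_s=\emptyset$. This set is determined by $(Z,\sigma)$ and has
density at most $n^{-1/2}$. Since $a_{q,s}$ is never cleared, it lies in $F_s$
unless one of the following happens. Here $i=i(s)$.
\begin{enumerate}
\item $Z$ is not short. This has probability at most $8u^3/n=o(1)$.
\item $a_{q,s}$ is exposed. By Lemma~\ref{lem:exposed}, more than $n_i/u$ bits of
array $s$ are exposed with probability $O(1/u)$. Apply~\eqref{eq:fano} with
$V=Z$ to the exposed bits of the array, replaced by the empty set in that case.
As $I(a_{q,s};Z)\le1$, the total probability is at most
$2/\log u+O(1/u)=o(1)$.
\item $|Q_{q,i}|\le\ell$, and more than $\sqrt n$ bits of the array are neither
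exposed nor cleared. By Lemma~\ref{lem:cleared} and~\eqref{eq:small}, this has
probability $O(u^2/\sqrt n)=o(1)$.
\item $|Q_{q,i}|>\ell$. Since $\sum_i\E|Q_{q,i}|\le t_r$, these probabilities sum
over all $s$ to at most $(2b/L)(t_r/\ell)\le b/4$.
\end{enumerate}
For large $n$ we obtain $\sum_s\Pr[a_{q,s}\in F_s]\ge b/2$. By~\eqref{eq:fano}
and the independence of the entries of $R_q$,
\[
  \frac b4\log n-b\ \le\ \sum_sI(a_{q,s};Z,\sigma)\ \le\ I(R_q;Z,\sigma)
  \ \le\ 1+O(t_r\log n).
\]
Thus $t_r=\Omega(b)$. \qed
\end{proof}

\begin{corollary}\label{cor:time}
Let $w$ be sufficiently large, $k\le w$, and $b\le(w/\log w)^2$. There is a
layout with $b$-bit registers and $rb+B\le2^{w/2}$ such that every zero-error
simulation of it on the $k$-block \uwram, with expected time at most $T$ for
each access, has $T=\Omega(\lceil b/k\rceil)$. This holds regardless of space,
and with any additional instructions on registers.
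\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:probe} with $n=2^{\lfloor w/24\rfloor}$ and $u=w^4$, so that
$\log n/\log u=\Theta(w/\log w)$. We have $T\ge1$ and may assume $T\le b/k$. An
access probes $O(kT)$ cells in expectation, even if it begins by loading the
registers of the machine and ends by saving them. This is at most $u$, and so
$kT=\Omega(b)$. \qed
\end{proof}

\section{Dynamic Prefix Sums of Full Words}\label{sec:sums}

The prefix sums structure of Section~\ref{sec:sim} assumes that $\log N$ values
fit in a word. We now consider an array of $N$ integers modulo $2^w$. An update
adds a word to an entry, and a query returns the sum of a prefix. The restricted
\uwram\ with $k=w$ supports both in $O(\log\log N)$ time~\cite{BGSk}. Counting
probes cannot prove this optimal, since $O(\log N)$ probes suffice and one step
can make $w$ of them. We count instead how many epochs can influence one block.

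\begin{theorem}\label{thm:sums}
Let $\log N\le w\le(\log N)^{O(1)}$. Consider a deterministic structure for
prefix sums modulo $2^w$ with worst-case update time $(\log N)^{O(1)}$,
worst-case query time $T$, and any amount of space.
\begin{enumerate}
\item[(a)] On the restricted \uwram, $T=\Omega(\log\log N)$.
\item[(b)] On an \fsram\ with any layout of registers of at most $w$ bits,
$T=\Omega(\log N/(\log\log N)^2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $T\le\log N$ and that the processor saves its registers in
memory between operations. A \emph{unit} of memory is a word in~(a) and a bit
in~(b). A unit and its content can be described in $O(w)$ bits. An update writes
at most $u=(\log N)^{O(1)}$ units. Put $\beta=uw$ and
$L=\lfloor\log N/\log\beta\rfloor=\Theta(\log N/\log\log N)$. For
$i=L,\ldots,1$, epoch $i$ adds independent uniform words to the entries
$j\beta^{L-i}$, $0\le j<\beta^i$. We label the units as in
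Section~\ref{sec:time}.

\emph{Observer $i$} knows the values of all other epochs, and receives the units
with labels in $\{1,\ldots,i-1\}$ together with their contents. This message has
$O(uw\beta^{i-1})=O(\beta^i)$ bits. By overlaying it on the memory before epoch
$i$, the observer obtains a copy of the final memory that is correct except at
units with label $i$.

Suppose that for every run and every query there are self-delimiting \emph{hints}
$h_1,\ldots,h_L$, of total length at most $\Lambda$, such that observer $i$ can
answer the query given $h_i$. For some $i$, the expected length of $h_i$ for a
uniform query in $[0,\beta^L)$ is at most $\Lambda/L$. For some offset
$d<\beta^{L-i}$, the hints for the $\beta^i$ queries $j\beta^{L-i}+d$ then have
expected total length at most $\beta^i\Lambda/L$. The answers to these queries,
together with the other epochs, determine all values of epoch $i$. These values
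have entropy $\beta^iw$, so $\beta^iw\le\beta^i\Lambda/L+O(\beta^i)$, that is,
\begin{equation}\label{eq:hints}
  \Lambda\ \ge\ L\,(w-O(1)).
\end{equation}
It remains to construct short hints.

(b) Let $h_i$ give the step, position and value of each bit read by the query
that has label $i$ and that the query has not overwritten. With it, observer $i$
can execute the query. At most $Tw$ bits are read, and each is charged to at most
one hint. So $\Lambda=O(Tw\log(Tw)+L)$, and~\eqref{eq:hints} gives
$T=\Omega(L/\log\log N)$.

(a) Follow the execution of the query, and attach a set of epochs to every block
and every memory word. Initially a memory word has the set containing its label,
or the empty set if the label is 0. The wide registers start at zero, with empty
sets. Regular registers and the results of compress always have empty sets. For
the other instructions the rules are as follows.
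\begin{itemize}
\item Block $j$ of a sum, a difference or a boolean operation gets the union of
the sets of block $j$ of the operands. Carries are ignored.
\item A block produced by a shift or by spread gets the union of the sets of the
at most two blocks from which its bits come.
\item A word copied into a block or into memory gets the union of the sets of its
source and of its address.
\end{itemize}
The largest size of a set at most doubles in a step, so it never exceeds $2^T$.

Call a value \emph{hidden} if its set contains $i$. The hint $h_i$ lists the
hidden operands and results of each step, at $O(\log(Tw))$ bits each. For a block
in which an operand is hidden, it also gives the $O(1)$ bits by which that block
affects the rest of the instruction: its outgoing carry or borrow, the bit taken
by compress, or the outcome within that block of a wide comparison. Finally,
whenever a hidden value is moved to a regular register, $h_i$ gives that value in
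full.

Observer $i$ executes the query on its copy of the memory, skipping hidden
results. By induction it obtains every value that is not hidden. It knows the
regular registers, and hence the control flow and the shift lengths. It finds all
carries from the lowest block upwards, and it knows the outcomes of compress and
of comparisons. Consider a memory read whose result is not hidden. Its address is
known. If the query has written that word before, then the last such write had
neither a hidden value nor a hidden address, and the observer performed it.
Otherwise the label of the word is not $i$, and the copy is correct. The same
argument covers a load into a regular register from a word that is not hidden.
The observer therefore learns the answer.

A step involves $O(w)$ words, of which $O(1)$ enter regular registers, and each
word is hidden from at most $2^T$ observers. Hence
$\Lambda=O(T2^Tw\log(Tw)+L)$. By~\eqref{eq:hints} we get
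$T2^T=\Omega(L/\log\log N)$, so $T=\Omega(\log\log N)$. \qed
\end{proof}

The proof of~(a) is unchanged if blockwise multiplication is added to the
machine. With multiplication of entire wide words, constant time is
possible~\cite{BGSk}.

\section{Conclusions}\label{sec:concl}

For $b\le w=B^{o(1)}$, the \uwram\ simulates overlapping registers in constant
time and in space that is optimal, in the worst case over layouts, up to
lower-order terms. For $w$-bit registers, constant time requires the full width
of the wide word up to a constant factor. The simulation has no converse, as
prefix sums show.

Three questions remain. We do not know whether the additive term $w^{O(1)}$ can
be reduced to a constant number of wide words. Nor do we know whether the
condition $rb\le U^{2-\varepsilon}$ in Theorem~\ref{thm:computed} is needed under
exclusive writes. Finally, our time lower bound is tight only for
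$b=O((w/\log w)^2)$, and the cost of longer registers is open.

\appendix
\section{UW-RAM Subroutines}

\paragraph{Blockwise operations.}
These are standard~\cite{Hag,FLNS,BGSt}. To add, subtract or compare, we operate
on the low $w-1$ bits of each block, with the top bit serving as a test bit, and
account for the original top bits by boolean operations. One more subtraction
turns test bits into masks for selection. To shift all blocks by a common amount,
we shift the wide word and mask the bits that crossed a boundary. A table lookup
is a content read, and a content read with equal addresses copies one word to all
blocks. To exclude block $j$ from a content access, we redirect it to the $j$-th
of $k$ dummy words.

\paragraph{Arithmetic.}
An integer of $O(\log(Pw))$ bits has a constant number of digits of
$\lfloor\frac16\log(Pw)\rfloor$ bits. We tabulate the products of two digits, and
the quotients and remainders of two-digit numbers by one digit. Long
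multiplication and division~\cite[Section~4.3.1]{Knuth} then take constant time.
The tables have $O(\sqrt{Pw})$ words, and $w\sqrt{Pw}\le P/w+w^4$.

\begin{proof}[of Lemma~\ref{lem:array}]
Let $g$ be the largest power of two not exceeding $k$. We distribute the entries
over $g$ bit strings. Entry $xg+y$, where $0\le y<g$, occupies bits
$xf,\ldots,xf+f-1$ of string $y$. Word $z$ of string $y$ is stored at relative
address $zg+y$. Rounding wastes at most $gf+gw=O(w^2)$ bits.

The $g$ entries with a given $x$ form a \emph{group}. They all begin in word
$z=\lfloor xf/w\rfloor$ of their strings, at the same offset $xf\bmod w$, and we
compute these two numbers with the arithmetic tables. Two word accesses, at
addresses $zg$ and $(z+1)g$, followed by common shifts and masks, put the entries
of the group in blocks $0,\ldots,g-1$. A range of at most $k<2g$ entries meets at
most three groups. We write these side by side in scratch memory, from left to
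right, and read the range back with one word access. \qed
\end{proof}

\end{document}
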